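# Exact error rates for signal detection via Phi-divergences in general mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** The Phi-divergence statistics $S_n(s)$, $s\in\mathbb R$, include the Berk–Jones statistic ($s=1$) and higher criticism ($s=2$). Ditzhaus gave a condition on a general mixture under which the sum of the error probabilities tends to zero for every $s$. Under a weaker condition, and for arbitrary signal distributions, we determine the logarithm of the smallest error sum up to a factor $1+o(1)$ for every $s$. The Berk–Jones test always has the best exponent in the family, and no other member has this property. In the Cai–Wu models, the members with $0\le s\le1$ have error sum $\exp(-n^{\kappa+o(1)})$ with the same $\kappa$ as the likelihood ratio test. For $s<0$, $\kappa$ is replaced by $\kappa/(1-s)$. For higher criticism in the normal model the error sum is only polynomially small, and we find the power of $n$.

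## 1. Introduction

Large screening studies often begin by asking whether any of the measurements carries a signal. Many tests answer this question consistently under the same conditions, so consistency gives little help in choosing among them. We compare such tests by the speed at which their errors vanish.

Let $P_0$ be a known continuous noise distribution and $\mu_n$ a signal distribution. We observe independent $X_1,\dots,X_n$ and test
$$
\mathcal H_{0,n}:\ X_i\sim P_0\qquad\text{against}\qquad \mathcal H_{1,n}:\ X_i\sim Q_n=(1-\varepsilon_n)P_0+\varepsilon_n\mu_n ,
$$
where $\varepsilon_n\to0$. The standard example is the normal location model
$$
P_0=N(0,1),\quad \mu_n=N(\sqrt{2r\log n},1),\quad \varepsilon_n=n^{-\beta},\quad \tfrac12<\beta<1. \tag{1.1}
$$
Ingster [10] found its detection boundary: $\rho(\beta)=\beta-\frac12$ for $\beta\le\frac34$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. For $r>\rho(\beta)$, higher criticism separates the hypotheses (Donoho and Jin [7]), and so does $S_n(s)$ for $-1\le s\le2$ (Jager and Wellner [11]). Boundaries for general mixtures are due to Cai and Wu [3] and Kotekal [12].

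Our starting point is the complete detection theorem of Ditzhaus [6, Theorem 3.1]. It gives one condition, covering many sparse and dense models, under which
$$
R_n(s)=\inf_c\bigl\{P_0^n(S_n(s)>c)+Q_n^n(S_n(s)\le c)\bigr\}
$$
tends to zero for all $s\in\mathbb R$. It gives no rate, and the choice of $s$ is left open in [6, Section 5].

Let $R_n^*$ be the smallest error sum over all tests, which the likelihood ratio test attains. Ligo, Moustakides and Veeravalli [14] obtained rates for $R_n^*$. They also treated the maximum test, but noted that the usual adaptive tests did not lend themselves to a rate analysis. For a fixed number of Gaussian signals, Mukherjee and Sen [16] showed that a single-threshold version of higher criticism can miss the minimax exponent. Ćmiel, Inglot and Ledwina [4] proved that $S_n(2)$ has intermediate efficiency zero relative to the Kolmogorov–Smirnov test, for a fixed signal distribution satisfying a tail condition. Other power comparisons appear in [13, 18, 19].

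For fixed alternatives, variational formulas for error exponents and the special role of the Kullback–Leibler divergence are classical [2, 9, 17]. Here the alternative changes arbitrarily with $n$, and the statistics are sensitive to single extreme observations. Our contributions are as follows.

1. We find $\log R_n(s)$ up to a factor $1+o(1)$ for all $s\in\mathbb R$. The hypothesis is weaker than that of [6, Theorem 3.1], and no regularity of $\mu_n$ is needed.
2. We show that $s=1$ is asymptotically best, even against a choice of $s$ tailored to the alternative. Every fixed $s<1$ is strictly worse in every model satisfying the hypothesis.
3. We evaluate the rates for the Cai–Wu models and for dense exponential families. In (1.1) we obtain exact constants for weak and for strong signals.

Section 2 introduces the statistics, Section 3 states the general results and Section 4 applies them. A discussion follows in Section 5, and all proofs are in Section 6. Limits refer to $n\to\infty$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio is eventually bounded away from $0$ and $\infty$.

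## 2. The test family and its tail under the null

### 2.1. The test statistics

We work with $p$-values. Thus $P_0=U$ is uniform on $(0,1)$, and $\mu_n$ is any distribution on $(0,1)$. We identify distributions with their distribution functions and write $G=Q_n$. Put
$$
\phi_s(z)=\int_1^z(z-y)y^{s-2}\,dy,\qquad
K_s(u,v)=v\phi_s\Bigl(\frac uv\Bigr)+(1-v)\phi_s\Bigl(\frac{1-u}{1-v}\Bigr)
$$
for $z\ge0$, $u\in[0,1]$ and $v\in(0,1)$. Explicitly, $\phi_0(z)=z-1-\log z$, $\phi_1(z)=z\log z-z+1$, and $\phi_s(z)=(1-s+sz-z^s)/(s(1-s))$ for other $s$. With the empirical distribution function $\mathbb F_n$ and the order statistics $X_{i:n}$, the statistics are
$$
T_n(s)=nS_n(s)=n\sup_{X_{1:n}\le v<X_{n:n}}K_s(\mathbb F_n(v),v),
$$
where $\sup\emptyset=0$.

### 2.2. The tail under the null

All members have the same Gumbel limit under the null [6, 11], but their far tails differ. Define
$$
\psi_s(x)=\begin{cases}
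\log(1+x)/(s-1), & s>1,\\
sx, & 0<s\le1,\\
x/\log(e+x), & s=0,\\
(s(s-1)x)^{1/(1-s)}, & s<0.
\end{cases}
$$
Each $\psi_s$ is an increasing bijection of $[0,\infty)$, and $\psi_s(x)/x$ is nonincreasing. Set $\psi_s(\infty)=\infty$ and $\ell_n=\log\log n$.

**Lemma 2.1.** *If $x_n/\ell_n\to\infty$ and $\psi_s(x_n)=o(n)$, then $-\log P_0^n(T_n(s)>x_n)\sim\psi_s(x_n)$.*

This lemma is an auxiliary result. For $s=2$, estimates of this kind go back to Mason [15]; see also [4, Lemma 3].

## 3. Error rates under the alternative

For a distribution $F$ on $(0,1)$ let
$$
\Delta_s(F)=n\sup_{0<v<1}K_s(F(v),v),\qquad I(F)=n\int\phi_1\Bigl(\frac{dF}{dG}\Bigr)\,dG,
$$
with $I(F)=\infty$ unless $F\ll G$. Thus $I(F)$ is $n$ times the Kullback–Leibler divergence of $F$ from $G$. Write $D_n(s)=\Delta_s(G)$ and $D_n=D_n(1/2)$. Our assumption is
$$
\varepsilon_n\to0\qquad\text{and}\qquad D_n/\ell_n\to\infty. \tag{A}
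$$

**Theorem 3.1 (Exact rate of complete detection).** *Under (A), for every $s\in\mathbb R$,*
$$
-\log R_n(s)\ \sim\ E_n(s):=\inf_F\max\bigl\{\psi_s(\Delta_s(F)),\,I(F)\bigr\}\ \longrightarrow\ \infty ,
$$
*where the infimum is over all distributions on $(0,1)$. Moreover, there is $c=c(s)>0$ such that, for large $n$,*
$$
\psi_s(cD_n)\le E_n(s)\le\psi_s(D_n(s)). \tag{3.1}
$$

To compare (A) with [6], recall the function used there:
$$
H_n(v)=\sqrt{n/v}\,\bigl(|G(v)-v|+|1-G(1-v)-v|\bigr),\qquad 0<v<\tfrac12 .
$$
Since $v\phi_{1/2}(u/v)=2(\sqrt u-\sqrt v)^2\ge(u-v)^2/(u+v)$, we have
$$
D_n\ge\tfrac1{12}\min\bigl\{H_n(v)^2,\ H_n(v)\sqrt{nv}\bigr\}.
$$
So (A) follows from the hypothesis of [6, Theorem 3.1], namely $nv_n\to\infty$ and $H_n(v_n)/\ell_n\to\infty$. If $nv_n\ge\ell_n$, then $H_n(v_n)/\sqrt{\ell_n}\to\infty$ is already enough. A comparable consistency condition for a modified Berk–Jones test is given in [8, Lemma 4.1].

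The main step in the proof is a bound for the type 2 error that is uniform over all mixtures. Let $J_{n,s}(x)=\inf\{I(F):\Delta_s(F)\le x\}$.

**Theorem 3.2 (Type 2 error).** *For $s\in\mathbb R$ and $\delta\in(0,1)$ there is $C=C(s,\delta)$ such that*
$$
(1-\delta)J_{n,s}(x)-C\ \le\ -\log Q_n^n(T_n(s)\le x)\ \le\ (1+\delta)J_{n,s}((1-\delta)x)+C
$$
*for all $n\ge C$, $x\ge C\ell_n$, $\varepsilon_n\le1/2$ and all continuous $\mu_n$. The right inequality does not need continuity.*

Next we evaluate $E_n(s)$. For $0<v\le1/2$ put $B_v=(0,v]\cup(1-v,1)$ and
$$
m_n(v)=nG(B_v),\qquad d_{n,s}(v)=n\max\{K_s(G(v),v),\,K_s(G(1-v),1-v)\}.
$$

**Theorem 3.3 (Three regimes).** *Assume (A). Then $D_n(s)\asymp D_n$ for all $s<1$, and the following hold.*

*(a) For $s\le0$, $\ E_n(s)\sim\psi_s(D_n(s))$.*

*(b) For $0<s\le1$, $\ E_n(s)\asymp D_n$, with constants depending only on $s$.*

*(c) For $s>1$,*
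$$
E_n(s)\ \sim\ L_n(s):=\sup_{0<v\le1/2}\min\Bigl\{m_n(v),\ \frac{\log(1+d_{n,s}(v))}{s-1}\Bigr\}.
$$

**Theorem 3.4 (The best member).** *Assume (A).*

*(a) We have $\log R_n(1)\sim\log\inf_{s\in\mathbb R}R_n(s)$.*

*(b) For $0<s<1$ there is $\theta_s<1$, depending only on $s$, with $\limsup\log R_n(s)/\log R_n(1)\le\theta_s$.*

*(c) For $s\le0$ this ratio tends to $0$. For $s>1$ it tends to $0$ if and only if $L_n(s)=o(D_n)$.*

## 4. Application

### 4.1. Rates in the models of Cai and Wu

Let $\varepsilon_n=n^{-\beta}$ with $1/2<\beta<1$, and let $\mu_n$ have density $f_n$ on $(0,1)$. Put $h_n(t)=\log\max\{f_n(n^{-t}),f_n(1-n^{-t})\}$. We assume that, for a measurable $\gamma:(0,\infty)\to[0,\infty)$,
$$
\sup_{t\ge\log2/\log n}\Bigl|\frac{h_n(t)^+}{\log n}-\gamma(t)\Bigr|\to0. \tag{4.1}
$$
This is the condition of [3, Theorem 3], imposed only on the positive part of $h_n$. With $b(t)=\gamma(t)-\beta$, define
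$$
g_\beta(t)=1-t+\min\{b(t),2b(t)\},\qquad \kappa=\operatorname*{ess\,sup}_{t>0}g_\beta(t),
$$
$$
\lambda_s(\beta)=\operatorname*{ess\,sup}_{t:\,g_\beta(t)>0}\Bigl\{\frac{g_\beta(t)}{s-1}+b(t)^+\Bigr\}\qquad(s>1).
$$
We have $\kappa>0$ exactly when $\beta$ is below the Cai–Wu threshold $\frac12+\operatorname{ess\,sup}_t\{\gamma(t)-t+\frac12\min(t,1)\}$. The function $\lambda_s$ is nonincreasing and may be infinite. Its left limit $\lambda_s(\beta-)$ equals $\lambda_s(\beta)$ for all but countably many $\beta$.

**Theorem 4.1.** *Assume (4.1) and $\kappa>0$. Then (A) holds and $R_n^*=\exp(-n^{\kappa+o(1)})$. Furthermore:*

*(a) For $0\le s\le1$, $\ R_n(s)=\exp(-n^{\kappa+o(1)})$.*

*(b) For $s<0$, $\ R_n(s)=\exp(-n^{\kappa/(1-s)+o(1)})$.*

*(c) For $s>1$, all limit points of $-\log R_n(s)/\log n$ lie in $[\lambda_s(\beta),\lambda_s(\beta-)]$. The test based on $S_n(s)$ at level $n^{-a}$ has power tending to one if $a<\lambda_s(\beta)$, and power bounded away from one if $a>\lambda_s(\beta-)$.*

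**Theorem 4.2 (Normal location model).** *Consider (1.1) with $r>\rho(\beta)$.*

*(a) Higher criticism has $R_n(2)=n^{-\lambda+o(1)}$, where*
$$
\lambda=\begin{cases}1-2\beta+2r,& r\le1-\beta,\\ (\sqrt r+\sqrt{1-\beta})^2-1,& r>1-\beta.\end{cases}
$$

*(b) If $r<\beta/3$ and $0<s\le1$, then*
$$
-\log R_n(s)\sim\frac{s\,n^{1-2\beta+2r}}{\sqrt{4\pi r\log n}} .
$$

*(c) If $\beta/3<r<\beta$ and $0<s\le1$, then*
$$
-\log R_n(s)\asymp-\log R_n^*\asymp\frac{n^{1-(r+\beta)^2/(4r)}}{\sqrt{\log n}} .
$$

*(d) If $r>\beta$, then $-\log R_n(1)\sim-\log R_n^*\sim n^{1-\beta}$.*

In case (b), $-\log R_n^*\sim n^{1-2\beta+2r}/8$ by [14, Corollary 3.6]. So the Berk–Jones test retains the fraction $4/\sqrt{\pi r\log n}$ of the optimal exponent for weak signals, and all of it for strong signals.

At level $n^{-a}$, every member with $s\le1$ keeps the boundary $\rho(\beta)$. The boundary of higher criticism moves to $\beta-\frac12+\frac a2$ for $\beta\le(3-a)/4$, and to $(\sqrt{1+a}-\sqrt{1-\beta})^2$ otherwise.

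### 4.2. Dense exponential family

**Theorem 4.3.** *Let $d\mu_n/dU$ be proportional to $\exp(n^{-r}Y)$, where $Y$ is nondegenerate under $U$ and has a finite Laplace transform near $0$. Let $\varepsilon_n=n^{-\beta}$, where $\beta,r>0$ and $\beta+r<1/2$. Put $A_n=n^{1-2\beta-2r}$. Then $-\log R_n^*\asymp A_n$ and $-\log R_n(s)\asymp\psi_s(A_n)$ for every $s$. For $s>1$, $R_n(s)=A_n^{-1/(s-1)+o(1)}$.*

In these models the optimal order is therefore attained exactly for $0<s\le1$.

## 5. Discussion

When tests are judged by their error sum inside the detectable area, the best choice of $s$ is $1$. The other members lose because of single extreme observations under the null. One very small $p$-value can make $S_n(s)$ large for $s>1$, and one long gap at an endpoint can do so for $s<1$.

The critical value in $R_n(s)$ is optimized for the given alternative, although the statistic does not depend on it. For a prescribed critical value, Lemma 2.1 and Theorem 3.2 describe the two errors separately. Our results do not cover the zone $D_n=O(\log\log n)$, and they do not rank the tests at a fixed level there. In simulations with very sparse signals, higher criticism can outperform the Berk–Jones test [19].

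## 6. Proofs

Constants $c,C>0$ may change from line to line. They may depend on $s$ and on auxiliary parameters such as $\delta$, but not on $n$. Up to the end of the proof of Theorem 3.4 they do not depend on $\varepsilon_n$ or $\mu_n$. We assume $\varepsilon_n\le1/2$, so that $U\le2G$ as measures.

The function $K_s$ is jointly convex and vanishes on the diagonal. Hence it decreases when either argument moves towards the other. Also $K_s(1-u,1-v)=K_s(u,v)$. The integral defining $\phi_s$ shows that, for $s\le s'$ and $A\ge1$,
$$
\phi_s\le A^{s'-s}\phi_{s'}\ \text{ on }[1/A,\infty),\qquad \phi_{s'}\le A^{s'-s}\phi_s\ \text{ on }[0,A]. \tag{6.1}
$$
Further,
$$
s\phi_s\le\phi_1\ \ (0<s\le1),\qquad \phi_{1/2}\le C\phi_s\ \ (s\in\mathbb R),\qquad \phi_s\le C\phi_{1/2}\text{ on }[\tfrac12,\infty)\ \ (s<1). \tag{6.2}
$$
The first inequality follows from $1-z^{s-1}\le(1-s)\log z$. The others follow by comparing the functions at $0$, $1$ and $\infty$.

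We have $t\phi_s(1/t)=\phi_{1-s}(t)$. For fixed $a>0$ and $x\to\infty$,
$$
\phi_{1-s}(a\psi_s(x))\sim a^{\max(1,1-s)}x\qquad(s\le1). \tag{6.3}
$$
For $s>1$ the left side is $o(x)$, and $\phi_{1-s}(t)\asymp t^{1-s}$ as $t\to0$.

By Jensen's inequality, a Borel set $B$ contributes at least $nG(B)\phi_1(F(B)/G(B))$ to $I(F)$. The same inequality gives
$$
nK_1(F(v),G(v))\le I(F),\qquad \Delta_s(F)\le n\int\phi_s(dF/dU)\,dU\quad(F\ll U). \tag{6.4}
$$
Since $\sqrt{K_{1/2}}$ is a metric and $K_{1/2}\le2K_1$, we get
$$
D_n\le2\Delta_{1/2}(F)+4I(F),\qquad \Delta_{1/2}(F)\le2D_n+4I(F). \tag{6.5}
$$
We write $\|F'-F\|$ for the total mass of the measure $|F'-F|$.

**Lemma 6.1.** *Let $\delta\in(0,1)$.*

*(a) There are $\eta\in(0,1/4]$ and $C$ with the following property. If $u,v\in(0,1)$ and $|u'-u|\le\eta\min(u,1-u)$, then each of $K_s(u,v)$ and $K_s(u',v)$ is at most $1+\delta$ times the other plus $CK_1(u',u)$. The condition on $u'$ holds whenever $CK_1(u',u)\le\min(u,1-u)$.*

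*(b) If $F'\le F+MU$ as measures and $\|F'-F\|\le M/n$, then $I(F')\le(1+\delta)I(F)+C(\delta,M)$.*

*Proof.* (a) By symmetry it suffices to treat the first summand of $K_s$. Put $z=u/v$ and $z'=u'/v$. The function $z\phi_s'(z)/\phi_s(z)$ has finite limits at $0$ and $\infty$, so it is bounded outside any neighbourhood of $1$. Thus, for small $\eta$ and $z\notin[1/2,2]$, the values $\phi_s(z)$ and $\phi_s(z')$ differ by a factor of at most $1+\delta$.

For $z\in[1/2,2]$, we use that $\sqrt{\phi_s}$ is Lipschitz on $[1/4,4]$, together with $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$. The resulting error term is at most
$$
Cv(z'-z)^2\le C(u'-u)^2/u\le Cu\phi_1(u'/u).
$$
Finally, $|u'-u|>\eta\min(u,1-u)$ implies $K_1(u',u)>\phi_1(1+\eta)\min(u,1-u)$. This gives the last assertion.

(b) We may assume $F\ll G$. The densities $z,z'$ of $F,F'$ with respect to $G$ satisfy $z'\le z+2M$. It suffices to show
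$$
\phi_1(z')\le(1+\delta)\phi_1(z)+C|z'-z|.
$$
Choose $0<z_0<1<z_1$ such that $(1+\delta)\phi_1\ge1$ on $[0,z_0]$ and $\phi_1(z+2M)\le(1+\delta)\phi_1(z)$ for $z\ge z_1$. This settles the cases $z'\le z\le z_0$ and $z'>z\ge z_1$. If $z'\le z$ and $z>z_0$, convexity and $\phi_1(0)=1$ give $\phi_1(z')\le\phi_1(z)+(z-z')/z_0$. If $z'>z$ and $z<z_1$, use $\phi_1'\le\log(z_1+2M)$ on $(z,z')$. ∎

**Lemma 6.2.** *Let $\Gamma_n$ be the empirical distribution function of $n\ge3$ independent uniform variables, and let $W_n=n\sup_{0<u<1}K_1(\Gamma_n(u),u)$. Let $y\ge1$, $\delta\in(0,1)$ and $\eta,A>0$.*

*(a) $P(W_n>y)\le C(\delta)\log(n)\,e^{-(1-\delta)y}$.*

*(b) With probability at least $1-2/(\eta^2A)$, we have $|\Gamma_n(u)-u|\le\eta\min(u,1-u)$ for all $u\in[A/n,1-A/n]$.*

*(c) With probability at least $1-7e^{-y}$, we have $nK_1(\Gamma_n(u),u)\le y+2\log\min(k,n-k)$ whenever $n\Gamma_n(u)=k\in\{1,\dots,n-1\}$.*

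*Proof.* (a) Dümbgen and Wellner [8, Lemma 3.1] prove the following. If $\log(u/(1-u))$ ranges over an interval of length $c$, then the supremum of $nK_1(\Gamma_n(u),u)$ over these $u$ exceeds $y$ with probability at most $2\exp(-e^{-c}y)$.

Take $c=\delta/2$ and cover $[e^{-y}/n,1-e^{-y}/n]$ by $C(y+\log n)$ such ranges. Except with probability $2e^{-y}$, no observation falls outside this interval. In that case $nK_1(\Gamma_n(u),u)\le2e^{-y}<y$ outside it. A union bound proves (a).

(b) Apply Kolmogorov's maximal inequality to the reverse martingale $\Gamma_n(u)/u-1$, whose variance at $A/n$ is at most $1/A$. Then use symmetry.

(c) Let $u_-<k/n<u_+$ solve $nK_1(k/n,u_\pm)=y'$, where $y'=y+2\log\min(k,n-k)$. A violation for this $k$ implies $n\Gamma_n(u_-)\ge k$ or $n\Gamma_n(u_+)\le k$. By Chernoff's bound this has probability at most $2e^{-y'}$. Sum over $k$. ∎

**Proof of Lemma 2.1.** Write $x=x_n$ and fix $\delta\in(0,1)$.

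*Lower bound for the probability.* The event $n\mathbb F_n(t/n)=1$ has probability $t(1-t/n)^{n-1}$ and implies $T_n(s)\ge\phi_{1-s}(t)$. Take $t=(1+\delta)\psi_s(x)$ if $s\le1$, and $t=\exp(-(1+\delta)\psi_s(x))$ if $s>1$. By (6.3) and the line after it, $\phi_{1-s}(t)>x$ for large $n$. Hence
$$
P_0^n(T_n(s)>x)\ge\exp\bigl(-(1+\delta+o(1))\psi_s(x)\bigr).
$$

*Upper bound.* For $0<s\le1$, (6.2) gives $sT_n(s)\le W_n$, and Lemma 6.2(a) applies.

For other $s$, put $y=(1-\delta)\psi_s(x)$ and $w=2(y+\ell_n)=o(x)$. Except with probability $Ce^{-y}$, we have $W_n\le w$ and the event of Lemma 6.2(c) holds. We show that then $T_n(s)\le x$ for large $n$.

Each value $nK_s(\mathbb F_n(v),v)$ in the supremum is a sum of two terms $t\phi_s(k/t)$, where $k\ge1$ and
$$
t\phi_1(k/t)\le\min\{w,\ y+2\log k\}.
$$
Fix $A\ge e^2$. By (6.1), such a term is at most $A^{|s-1|}w=o(x)$, except in two cases.

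The first case is $s>1$ and $k/t>A$. From $k(\log(k/t)-1)\le t\phi_1(k/t)$ we get $k\le w$ and $\log(k/t)\le y/k+2$. So the term is at most $Cke^{(s-1)y/k}$. This is convex in $k\in[1,w]$, and hence at most $C(e^{(s-1)y}+w)=o(x)$.

The second case is $s\le0$ and $k/t<1/A$, which can occur for only one of the two terms. Here $t\phi_1(1/A)\le y+2t/A$, so $t\le(1+\delta)y$ if $A$ is large. By (6.3),
$$
t\phi_s(k/t)\le\phi_{1-s}(t)\le\phi_{1-s}\bigl((1-\delta^2)\psi_s(x)\bigr)\le(1-\delta^2+o(1))x .
$$
Thus $P_0^n(T_n(s)>x)\le Ce^{-y}$. Let $\delta\to0$. ∎

**Proof of Theorem 3.2.**

*The left inequality.* We use Csiszár's conditioning argument for convex sets [5]. The acceptance region need not be convex, so we first modify the empirical distribution. Define
$$
\mathbb F_n^*(v)=\begin{cases}\min(v,1/n),& v<X_{1:n},\\ \mathbb F_n(v),& X_{1:n}\le v<X_{n:n},\\ \max(v,1-1/n),& v\ge X_{n:n}.\end{cases}
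$$
This is a distribution function. As measures, $\mathbb F_n^*\le\mathbb F_n+U$ and $\|\mathbb F_n^*-\mathbb F_n\|\le4/n$. Moreover, $\Delta_s(\mathbb F_n^*)=\max\{T_n(s),Z_n\}$, where
$$
Z_n=nK_s\bigl(1/n,\ \max\{1/n,\,X_{1:n},\,1-X_{n:n}\}\bigr).
$$
In the absence of ties, $Z_n\le T_n(s)$.

Let $\mathcal A=\{\Delta_s(\mathbb F_n^*)\le x\}$, which we may assume has positive probability. Put $F=E(\mathbb F_n\mid\mathcal A)$ and $F'=E(\mathbb F_n^*\mid\mathcal A)$. By permutation invariance, all marginals of $Q_n^n(\cdot\mid\mathcal A)$ equal $F$. The Kullback–Leibler divergence of this conditional law from $Q_n^n$ is $-\log Q_n^n(\mathcal A)$. Since $Q_n^n$ is a product measure, this divergence is at least the sum of the marginal divergences, which is $I(F)$.

Jensen's inequality gives $\Delta_s(F')\le x$. By Lemma 6.1(b), $J_{n,s}(x)\le I(F')\le(1+\delta)I(F)+C$. Therefore, for every $\mu_n$,
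$$
-\log Q_n^n\bigl(\max\{T_n(s),Z_n\}\le x\bigr)\ge(1-\delta)J_{n,s}(x)-C. \tag{6.6}
$$
For continuous $\mu_n$ there are almost surely no ties, and the left inequality follows.

*The right inequality.* Let $\Delta_s(F)\le(1-\delta)x$ and $I(F)<\infty$. Under $F$, the statistic need not be close to $\Delta_s(F)$; this is the Poisson boundary effect of [2, 11]. We therefore relocate the extreme observations before changing measure.

Put $\delta'=\delta/4$, take $\eta$ from Lemma 6.1(a) for $\delta'$, and set $A=4/(\eta^2\delta')$. Let $\xi_1,\dots,\xi_n$ be independent and uniform, with empirical distribution function $\Gamma_n$. Define
$$
X_i'=\begin{cases}1/n+\xi_i/A,&\xi_i\le A/n,\\ F^{-1}(\xi_i),& A/n<\xi_i\le1-A/n,\\ 1-1/n-(1-\xi_i)/A,&\xi_i>1-A/n.\end{cases}
$$
Their common law $F'$ satisfies $F'\le F+AU$ and $\|F'-F\|\le4A/n$. Hence $I(F')\le(1+\delta')I(F)+C$.

For large $n$, with probability at least $1-\delta'$, the event of Lemma 6.2(b) holds and $W_n\le3\ell_n$. We claim that the statistic of the sample $(X_i')$ is then at most $x$. Let $\mathbb F_n'$ be its empirical distribution function and fix $v$ with $0<\mathbb F_n'(v)<1$. Let $u$ be the point of $[A/n,1-A/n]$ closest to $F(v)$.

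First,
$$
nK_s(u,v)\le(1-\delta)x+C.
$$
This is clear if $u=F(v)$. If $F(v)<A/n$, then $\mathbb F_n'(v)>0$ forces $v\ge1/n$. In that case either $v\le A/n$ and $nK_s(u,v)\le C$, or $u$ lies between $F(v)$ and $v$. The case $F(v)>1-A/n$ is symmetric.

Second, Lemma 6.1(a) gives
$$
nK_s(\Gamma_n(u),v)\le(1+\delta')(1-\delta)x+C\ell_n\le x,
$$
provided $x/\ell_n$ exceeds a suitable constant.

Third, $\mathbb F_n'(v)=\Gamma_n(u)$ for $2/n\le v\le1-2/n$. For $v<2/n$ we have $1/n\le\mathbb F_n'(v)\le\Gamma_n(u)$. Then either $\mathbb F_n'(v)$ lies between $v$ and $\Gamma_n(u)$, or $\mathbb F_n'(v)=1/n<v<2/n$ and $nK_s(\mathbb F_n'(v),v)\le C$. The case $v>1-2/n$ is symmetric. This proves the claim.

Apply the data processing inequality to $(F')^n$, $Q_n^n$ and the event $\{T_n(s)\le x\}$. It yields
$$
I(F')\ge-(1-\delta')\log Q_n^n(T_n(s)\le x)-\log2 .
$$
Since $(1+\delta')/(1-\delta')\le1+\delta$, taking the infimum over $F$ finishes the proof. ∎

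**Proof of Theorem 3.1.** Write $E=E_n(s)$ and $x^*=\psi_s^{-1}(E)$. The choices $F=G$ and $F=U$ give $E\le\psi_s(D_n(s))$ and $E\le-n\log(1-\varepsilon_n)=o(n)$. Applying (6.2) and (6.5) along a minimizing sequence gives
$$
D_n\le C(x^*+E)\le C(x^*+1).
$$
This proves (3.1), and shows that $x^*/\ell_n\to\infty$ and $E\to\infty$. By the definition of $E$,
$$
J_{n,s}(x)\ge E\ \text{ for }x<x^*,\qquad J_{n,s}(x)\le E\ \text{ for }x>x^*.
$$
Fix $\delta\in(0,1)$.

*Upper bound for $R_n(s)$.* Use the critical value $x=(1-\delta)x^*$ for $T_n(s)$. Then $\psi_s(x)\ge(1-\delta)E$, so by Lemma 2.1 the type 1 error is at most $\exp(-(1-\delta+o(1))E)$. By (6.6), the type 2 error is at most
$$
Ce^{-(1-\delta)E}+Q_n^n(Z_n>x).
$$
Put $t=(1-\delta)\psi_s(x)=o(n)$. By (6.3) and the line after it, for large $n$,
$$
nK_s(1/n,t/n)=\phi_{1-s}(t)+O(t^2/n)\le x .
$$
So $Z_n>x$ requires $X_{1:n}>t/n$ or $X_{n:n}<1-t/n$. This has probability at most $2e^{-(1-\varepsilon_n)t}$. Altogether, $-\log R_n(s)\ge((1-\delta)^2+o(1))E$.

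*Lower bound for $R_n(s)$.* Put $x=x^*(1+\delta)/(1-\delta)$. By Lemma 2.1, every critical value at most $x$ has type 1 error at least $\exp(-(\frac{1+\delta}{1-\delta}+o(1))E)$. By the right inequality of Theorem 3.2, every larger critical value has type 2 error at least $\exp(-(1+\delta)E-C)$. Let $\delta\to0$. ∎

**Proof of Theorem 3.3.** We keep the notation $E$ and $x^*$. Apply Lemma 6.1(a) and (6.4) with $u=G(v)$ and $u'=F(v)$, where $F$ runs through a minimizing sequence. For each $\delta\in(0,1)$ this gives a constant $C$ with
$$
nK_s(G(v),v)\le(1+\delta)x^*+CE\quad\text{whenever}\quad n\min\{G(v),1-G(v)\}\ge CE. \tag{6.7}
$$
For $s<1$, (6.2), the bound $\phi_{1/2}(z)\le2|z-1|$ and $U\le2G$ give
$$
K_s(G(v),v)\le CK_{1/2}(G(v),v)\le C|G(v)-v|\le C\min\{G(v),1-G(v)\}. \tag{6.8}
$$
Together with (6.2), this shows $D_n(s)\asymp D_n=o(n)$.

(a) By (3.1), $x^*\le D_n(s)$ and $E=o(D_n(s))$. By (6.8), inequality (6.7) therefore applies for large $n$ to every $v$ with $nK_s(G(v),v)\ge D_n(s)/2$. It gives $D_n(s)\le(1+\delta)x^*+o(D_n(s))$. Hence $x^*\sim D_n(s)$, and (a) follows.

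(b) By (3.1), only the upper bound for $s=1$ remains. Put $v_0=D_n/n$. The definition of $D_n$ gives $nG(B_{v_0})\le6D_n$. So $F=G(\cdot\mid B_{v_0}^c)$ has $I(F)\le7D_n$ for large $n$, and $\Delta_{1/2}(F)\le CD_n$ by (6.5).

For $v\in(v_0,1-v_0)$, the last inequality bounds $F(v)/v$ and $(1-F(v))/(1-v)$ by a constant. Then (6.1) gives $nK_1(F(v),v)\le CD_n$. For all other $v$, we have $nK_1(F(v),v)\le-n\log(1-v_0)\le2D_n$. Thus $E\le CD_n$.

(c) Write $L=L_n(s)$. We first show $L\le(1+o(1))E$. Suppose that, for some $\delta>0$ and infinitely many $n$, there is $v$ with
$$
m:=m_n(v)\ge(1+\delta)E,\qquad 1+d_{n,s}(v)\ge(1+x^*)^{1+\delta}.
$$
Put $t=nv$, and let $a/n$ be the $G$-mass of the tail that attains $d_{n,s}(v)$. The complement of this tail has mass at least $1/4$. Since $E=O(\log x^*)$, the first inequality in (6.7) fails at the inner endpoint of the tail. As $E=o(n)$, it follows that $a\le CE$, and also $t\le2a\le CE$. Consequently
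$$
d_{n,s}(v)\le C(E^st^{1-s}+E).
$$
This forces $t\to0$ and $t\phi_s(1/t)/x^*\asymp t^{1-s}/x^*\to\infty$.

Now take $F$ with $\Delta_s(F)\le2x^*$ and $I(F)\le E+1$. Each of the two tails in $B_v$ must have $F$-mass below $1/n$. Hence $I(F)\ge m\phi_1(2/m)\sim m\ge(1+\delta)E$, a contradiction.

Conversely, put $y=L+1=o(n)$. Let $B$ be the union of all $B_v$ with $m_n(v)\le y$, and let $F=G(\cdot\mid B^c)$. Then $nG(B)\le y$, so $I(F)\le(1+o(1))y$. Also $F\le2G$ as measures, and $\sup_v|F(v)-G(v)|\le y/n$.

If $m_n(v)\le y$, then $F(B_v)=0$ and $nv\le y$. So the points $v$ and $1-v$ contribute at most $Cy$ to $\Delta_s(F)$. If $m_n(v)>y$, then $d_{n,s}(v)\le e^{(s-1)L}$, and we use
$$
\phi_s(z')\le C\bigl(\phi_s(z)+|z'-z|\bigr)\qquad(0\le z'\le2z).
$$
This inequality follows from Lipschitz continuity when $z\le2$, and from $\phi_s(z)\asymp z^s$ when $z\ge2$. We obtain $\Delta_s(F)\le C(e^{(s-1)L}+y)$, and hence $E\le(1+o(1))L+C$. ∎

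**Proof of Theorem 3.4.** (a) The argument follows the idea of Berk and Jones [1, 2] of comparing with the smallest pointwise $p$-value. We use the inequality of Zubkov and Serov [20]: for integers $1\le k<nv$,
$$
P(\mathrm{Bin}(n,v)\le k)\ge\bar\Phi\bigl(\sqrt{2nK_1(k/n,v)}\bigr),
$$
where $\bar\Phi$ is the standard normal tail function.

Let $R=\inf_sR_n(s)$. Since $Q_n^n\ge(1-\varepsilon_n)^nP_0^n$, we have $(1-\varepsilon_n)^n\le R_n^*\le R\le R_n(1)$. Define $x$ by $\bar\Phi(\sqrt{2x})=3R$. Then $x\sim-\log R$ and $x=o(n)$, and Theorem 3.1 gives $x/\ell_n\to\infty$.

Choose $s$ and $c\ge0$, depending on $n$, such that the test $\mathbf 1\{T_n(s)>c\}$ has error sum at most $2R$. Consider any sample that this test rejects. There are $v$ and $k=n\mathbb F_n(v)\in\{1,\dots,n-1\}$ with $nK_s(k/n,v)>c$. Suppose $k<nv$; the other case is symmetric.

Every sample without ties that has at most $k$ points in $(0,v]$ is also rejected. Indeed, its $(k+1)$st order statistic exceeds $v$, and just to the left of that point its empirical distribution function equals $k/n$. Hence $P(\mathrm{Bin}(n,v)\le k)\le2R$. The Zubkov–Serov inequality now gives $T_n(1)\ge nK_1(k/n,v)>x$.

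Thus the test $\mathbf 1\{T_n(1)>x\}$ has type 2 error at most $2R$. By Lemma 2.1 its type 1 error is $R^{1+o(1)}$. This proves (a).

(b) Write $E=E_n(1)$ and take $F$ with $\Delta_1(F)\le E+1$ and $I(F)\le E+1$. By Theorem 3.3 and (6.8), $D_n(s)\le C_0E$ for large $n$, with $C_0=C_0(s)\ge1$. Put $\tau=(1-s)/(2C_0)$ and $F'=(1-\tau)F+\tau G$. By convexity, $I(F')\le(1-\tau)(E+1)$.

By (6.1), $K_s(u,v)\le(1+o(1))K_1(u,v)$ uniformly for $u$ between $v$ and $G(v)$. Using this, convexity and $sK_s\le K_1$, we bound $snK_s(F'(v),v)$ in three cases.

- If $F(v)$ lies between $v$ and $G(v)$, the bound is $(s+\tau C_0+o(1))E$.
- If $G(v)$ lies between $v$ and $F(v)$, then $nK_s(G(v),v)\le(1+o(1))E$. The bound is $(1-\tau+\tau s+o(1))E$.
- If $v$ lies between $F(v)$ and $G(v)$, then $F'(v)$ lies between $(1-\tau)F(v)+\tau v$ and $(1-\tau)v+\tau G(v)$. The bound is $\max\{1-\tau,\tau C_0\}(E+1)$.

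By Theorem 3.1, (b) holds with $\theta_s=\max\{(1+s)/2,\ 1-\tau(1-s)\}$.

(c) This is immediate from Theorems 3.1 and 3.3. ∎

For the applications, put $D_n^*=n\int\phi_{1/2}(dG/dU)\,dU$. Then $D_n\le D_n^*\le4n\varepsilon_n$. The standard Hellinger bounds
$$
\tfrac12\bigl(1-D_n^*/(4n)\bigr)^{2n}\le R_n^*\le\bigl(1-D_n^*/(4n)\bigr)^n
$$
show that $-\log R_n^*\asymp D_n^*$ under (A). If $\mu_n$ has density $f_n$, then
$$
D_n^*\le Cn\varepsilon_n^2+Cn\int\min\{\varepsilon_nf_n,\ \varepsilon_n^2f_n^2\}\,dU. \tag{6.9}
$$

**Proof of Theorem 4.1.** Substituting $u=n^{-t}$ in $\int f_n=1$ and using (4.1), we find $n_0$ with $\int_1^\infty n_0^{\gamma(t)-t}dt<\infty$. Consequently, if $\gamma(t)-t\le a$ almost everywhere on $S\subset[1,\infty)$, then for $n\ge n_0$
$$
\int_Sn^{\gamma(t)-t}\,dt\le(n/n_0)^a\int_Sn_0^{\gamma(t)-t}\,dt\le Cn^a. \tag{6.10}
$$

*Upper bound for $D_n^*$.* By (6.9), $D_n^*\le C+n^{o(1)}\int_0^\infty n^{g_\beta(t)}dt$. For $t\ge1$, the number $1-t+b(t)$ is at least $g_\beta(t)$, and it is either equal to $g_\beta(t)$ or negative. So it is at most $\kappa$ almost everywhere, and (6.10) gives $D_n^*\le n^{\kappa+o(1)}$.

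*Lower bounds.* Almost every $q>0$ has the property that the set
$$
\{t:|t-q|<\delta,\ |b(t)-b(q)|<\delta\}
$$
has positive measure for all $\delta>0$. Take such a $q$ with $g_\beta(q)>0$. Then $b(q)>-1/2>-\beta$.

For small $\delta$ and $v=n^{-q+\delta}$, integration over this set gives $\varepsilon_n\mu_n(B_v)\ge vn^{b(q)-3\delta-o(1)}$. So, for large $n$, one tail of $B_v$ has $G$-mass at least $v(1+n^{b(q)-4\delta})$. It follows that
$$
\min\{D_n,m_n(v)\}\ge n^{g_\beta(q)-O(\delta)},\qquad d_{n,s}(v)\ge n^{g_\beta(q)+(s-1)b(q)^+-O(\delta)}\quad(s>1).
$$
Hence both $D_n$ and $D_n^*$ equal $n^{\kappa+o(1)}$, and $\liminf L_n(s)/\log n\ge\lambda_s(\beta)$. Theorems 3.1 and 3.3 now give (a), (b) and the lower bound in (c). That lower bound also gives the assertion for $a<\lambda_s(\beta)$.

*Upper bound in (c).* Let $\beta'\in(1/2,\beta)$ with $\lambda=\lambda_s(\beta')<\infty$; if there is no such $\beta'$, there is nothing to prove. Put
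$$
S=\{t>1:g_{\beta'}(t)\le0\},\qquad B=\{n^{-t},\,1-n^{-t}:t\in S\}.
$$
On $S$ we have $\gamma(t)-t\le\beta'-1$. So (6.10) gives $n\varepsilon_n\mu_n(B)\le n^{\beta'-\beta+o(1)}\to0$.

Obtain $F$ from $G$ by removing the signal mass in $B$ and spreading it uniformly over $(0,1)$. Lemma 6.1(b) gives $I(F)\le C$. By (6.4),
$$
\Delta_s(F)\le C+n^{o(1)}\int_{(0,\infty)\setminus S}n^{g_\beta(t)+(s-1)b(t)^+}\,dt .
$$
The exponent increases when $\beta$ is replaced by $\beta'$. Where $g_{\beta'}>0$, almost everywhere the exponent is at most $(s-1)\lambda$ and $t\le1+\lambda$. On the rest of the domain, $t\le1$ and the exponent is nonpositive. Thus $\Delta_s(F)\le n^{(s-1)\lambda+o(1)}$, and $E_n(s)\le(\lambda+o(1))\log n$. Let $\beta'\uparrow\beta$.

Finally, let $a>\lambda_s(\beta-)$. Choose $\beta'$ and $a'$ with $\lambda<a'<a$, and put $x=n^{(s-1)a'}$. By Lemma 2.1, a critical value of level $n^{-a}$ is at least $x$ for large $n$. Since $J_{n,s}(x/2)\le I(F)\le C$, Theorem 3.2 bounds the type 2 error away from zero. ∎

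**Proof of Theorem 4.2.** Put $\vartheta=\sqrt{2r\log n}$ and use the $p$-value scale $v=\bar\Phi(z)$. Then $f_n(v)=\exp(\vartheta z-\vartheta^2/2)$. Since $\bar\Phi^{-1}(v)=\sqrt{2\log(1/v)}+O(1)$ uniformly for $v\le1/2$, condition (4.1) holds with $\gamma(t)=(2\sqrt{rt}-r)^+$. Wherever either side is positive,
$$
g_\beta(t)=\min\bigl\{1-\beta-(\sqrt t-\sqrt r)^2,\ \ 1-2\beta+2r-(\sqrt t-2\sqrt r)^2\bigr\}.
$$
In particular $\kappa>0$ for $r>\rho(\beta)$, and (A) holds.

(a) The number $\lambda_2(\beta)$ is the supremum of the second expression over $|\sqrt t-\sqrt r|<\sqrt{1-\beta}$. This is the stated $\lambda$, which is continuous in $\beta$. Apply Theorem 4.1(c).

(b) Put
$$
A_n=\frac{n\varepsilon_n^2e^{\vartheta^2}}{\vartheta\sqrt{2\pi}}=\frac{n^{1-2\beta+2r}}{\sqrt{4\pi r\log n}},
$$
and write $z=2\vartheta+w$. By Mills' ratio, uniformly for $|w|\le\sqrt\vartheta$,
$$
nK_2(G(v),v)=\frac{n\varepsilon_n^2\,(\bar\Phi(z-\vartheta)-\bar\Phi(z))^2}{2v(1-v)}\sim A_ne^{-w^2/2}.
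$$
The left side is at most $Cn\varepsilon_n^2ze^{\vartheta^2-w^2/2}$ for $z\ge\vartheta$, and at most $Cn\varepsilon_n^2/\bar\Phi(\vartheta)$ for $z\le\vartheta$. So it is $o(A_n)$ uniformly for $|w|>\sqrt\vartheta$. Thus $D_n(2)\sim A_n$, and (6.1) and (3.1) give $E_n(s)\le(s+o(1))A_n$.

For the converse, fix $\delta\in(0,1)$. Suppose that for infinitely many $n$ some $F$ has $\Delta_s(F)\le(1-\delta)^2A_n$ and $I(F)\le A_n$. Choose $w_0>0$ with $e^{-w_0^2/4}>1-\delta/2$, and put $\sigma(v)=\sqrt{2A_nv/n}$. Uniformly for $|w|\le w_0$,
$$
G(v)-v\sim e^{-w^2/4}\sigma(v),\qquad \sigma(v)/v=n^{3r-\beta+o(1)}\to0 .
$$
The bound on $\Delta_s(F)$ gives $F(v)-v\le(1-\delta+o(1))\sigma(v)$. The bound on $I(F)$ and (6.4) give $|F(v)-G(v)|\le(1+o(1))\sigma(v)$. Hence, on this range,
$$
\delta\sigma(v)/3\le G(v)-F(v)\le2\sigma(v).
$$
The range contains points $v_0<\dots<v_N$ with $v_j=(12/\delta)^2v_{j-1}$ and $N\to\infty$. Each interval $(v_{j-1},v_j]$ has $G$-mass at most $2v_j$, and its $F$-mass is smaller by at least $\delta\sigma(v_j)/6$. Since $\phi_1(y)\ge(1-y)^2/2$ on $[0,1]$, each interval contributes at least $\delta^2A_n/72$ to $I(F)$. This contradicts $I(F)\le A_n$. So $E_n(s)\ge s(1-\delta)^2A_n$ for large $n$, and (b) follows.

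(c) Let $z_0=\vartheta(r+\beta)/(2r)$ and $v=\bar\Phi(z_0)$, so that $\varepsilon_nf_n(v)=1$. Then $G(v)\ge(2-\varepsilon_n)v$, and hence $D_n\ge cnv$. Also
$$
nv\asymp n^{1-(r+\beta)^2/(4r)}/\sqrt{\log n}\to\infty .
$$
Both $z_0-\vartheta$ and $2\vartheta-z_0$ are positive multiples of $\vartheta$. By (6.9) and Mills' ratio,
$$
D_n^*\le C+Cn\varepsilon_n\bar\Phi(z_0-\vartheta)+Cn\varepsilon_n^2e^{\vartheta^2}\bar\Phi(2\vartheta-z_0)\le Cnv .
$$
Thus $D_n\asymp D_n^*\asymp nv$, and Theorem 3.3(b) applies.

(d) Take $v=n^{-q}$ with $\beta<q<r$. Then $m=nG(v)\sim n\varepsilon_n$ and $nv=o(m)$. If $\Delta_1(F)\le m$, then $a=nF(v)$ satisfies $a(\log(a/(nv))-1)\le m$. This forces $a=o(m)$, so $I(F)\ge m\phi_1(a/m)\sim m$. Hence $E_n(1)\ge(1+o(1))n\varepsilon_n$. The bound $R_n(1)\ge R_n^*\ge(1-\varepsilon_n)^n$ completes the proof. ∎

**Proof of Theorem 4.3.** Let $f_n=d\mu_n/dU$ and $Y_0=Y-\int Y\,dU$. By dominated convergence, $n^r(f_n-1)\to Y_0$ in $L^p(U)$ for every finite $p$. We have $\phi_s(1+z)\le C(z^2+|z|^{\max(s,2)})$ for $z\ge-1/2$. So $D_n^*\le CA_n$, and (6.4) gives $D_n(s)\le CA_n$.

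Since $Y$ is nondegenerate, $\int_0^vY_0\,dU\ne0$ for some fixed $v$. This gives $D_n\ge cA_n$. All assertions now follow from Theorem 3.1, (3.1) and $-\log R_n^*\asymp D_n^*$. ∎
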